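# A Cubic Synchronization Rule for Gossip SGD with Periodic Global Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global averaging is the expensive step of distributed training. Gossip-PGA performs it every $H$ iterations and gossips in between. On sparse networks its existing analysis needs $D_\beta=\min\{H,1/(1-\beta)\}=O(1/\gamma)$, where $\gamma$ is the step size and $1-\beta$ is the spectral gap. It therefore applies only where one of the two mechanisms would suffice alone. This paper determines how rare global averaging can be for non-convex losses with a manifold of minimizers. Up to logarithms, the averaged model remains accurate until $D_\beta$ reaches $\gamma^{-2}$ without gossip, $\gamma^{-5/2}$ on rings and $\gamma^{-3}$ on grids, however small the spectral gap is. The upper bound covers time-varying networks, and a lower bound matches it on every symmetric vertex-transitive network. For a valley of slope $b$, a number of global averages independent of $b$ suffices. With so few averages, Gossip-PGA on a grid takes $\tilde\Theta(b^{-3/2})$ iterations and Local SGD takes $\tilde\Theta(b^{-2})$.

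## 1. Introduction

In data-parallel training, $n$ nodes jointly minimize
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,\tag{1}$$
where node $i$ has access to stochastic gradients of $f_i$ only.

Parallel SGD averages over the whole network at every iteration. Gossip SGD (Lian et al., 2017) saves communication by averaging only among neighbors. Local SGD (Stich, 2019) saves it by averaging only every $H$ iterations. Gossip-PGA (Chen et al., 2021) combines the two. Its authors asked how much the combination gains, when it gains most, and how $H$ should be set.

Their rate depends on $D_\beta$ and on $C_\beta=\sum_{k<H}\beta^k$. Since $(1-1/e)D_\beta\le C_\beta\le D_\beta$, for $\beta\ge1/2$ it equals, up to constants, the better of the rates of Gossip SGD and Local SGD. In particular, gossip receives no credit unless it mixes the entire network within one period.

This paper shows that gossip which is far from mixing the network still extends the admissible period by a power of $1/\gamma$, and identifies that power. We work with a smooth loss whose minimizers form a manifold, the usual model for over-parameterized training.

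**Challenges.** The usual consensus estimate lets disagreement grow by a constant factor every $1/\gamma$ iterations, so it fails for longer periods. Along the manifold there is no restoring force. Because the manifold is curved, an average of good models can be a bad model. Finally, noise produces second-order errors of size $\gamma^2$ per iteration. To go beyond $\gamma^{-2}$ iterations, one must show that gossip cancels almost all of them.

### 1.1 Main Results

Let $v$ be the variance that gradient noise builds up at one node during $1/\gamma$ iterations of gossip; see (4). The critical period is
$$H^\star=\frac1{\gamma v}.\tag{2}$$

**A sharp threshold.** Suppose the data are iid. If $D_\beta$ is below $H^\star$ by a polylogarithmic factor, the nodes stay together and their average stays near the minimizers (Theorem 1). If $D_\beta$ exceeds $H^\star$ by a logarithmic factor, then on one fixed three-dimensional loss the averaged model has inverse-polylogarithmic loss, although the local losses are only $\tilde O(v)$ (Theorem 3).

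**Acceleration with few global averages.** Give the valley a slope of size $b$, which may differ between nodes. The existing analysis requires $\Omega(1/b)$ global averages to cross it on a large sparse network. We show that $O(1)$ suffice, and determine the resulting number of iterations (Theorems 2 and 4).

| Gossip between averages | $v$ | Critical period $H^\star$ | Iterations with $O(1)$ averages |
|---|---|---|---|
| None (Local SGD) | $\gamma$ | $\gamma^{-2}$ | $b^{-2}$ |
| Ring | $\gamma^{3/2}$ | $\gamma^{-5/2}$ | $b^{-5/3}$ |
| Grid (torus) of dimension $\ge2$ | $\gamma^2$ | $\gamma^{-3}$ | $b^{-3/2}$ |

*Table 1. Unit noise and $n\ge1/\gamma$, with logarithms omitted. The last two columns have matching upper and lower bounds for step sizes satisfying (5).*

### 1.2 Contributions

- We prove a convergence bound that allows $D_\beta$ up to $H^\star$ instead of $1/\gamma$, and show that $H^\star$ is optimal up to logarithms.
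- We give polynomial separations of Gossip-PGA from both Local SGD and Gossip SGD. They rest on lower bounds for those two methods.
- We show that a distance-triggered rule attains the critical period without being tuned to the topology or the noise level.

## 2. Related Work

Koloskova et al. (2020) and Chen et al. (2021) treat general smooth losses, with step sizes inversely proportional to the mixing time. Vogels et al. (2022) introduced an effective number of neighbors for convex problems, which is closely related to our $v$. Takezawa et al. (2026) replace the spectral gap by an eigenvalue average in the noise term. Their bounds still need $T\gtrsim1/(1-\beta)$ for linear speedup.

SGD near a manifold of minimizers was studied by Fehrman et al. (2020). Its slow drift toward flatter minimizers was identified by Blanc et al. (2020) and Li et al. (2022). The work closest to ours is that of Gu et al. (2023, 2024). They derive this drift for Local SGD with $H\propto\gamma^{-1}$ and $H\propto\gamma^{-2}$, and propose the latter as a quadratic synchronization rule. They also report that a cubic schedule brings no consistent improvement in experiments. Our results show that the exponent two is the limit for Local SGD, and that gossip on a grid raises it to three.

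Zhu et al. (2023) relate gossip to sharpness-aware minimization. Zhu et al. (2026) observe that sparse gossip keeps models mergeable, and analyze this under a spectral-gap assumption. We know of no earlier result that determines how long models remain mergeable when gossip does not mix the network.

Our proofs adapt three ideas from other fields:

- convex barrier functions for harmonic maps (Kendall, 1990);
- subtraction of the linear noise field (Da Prato and Debussche, 2003);
- the bootstrap from linear to nonlinear instability (Guo and Strauss, 1995).

## 3. Gossip SGD with Rare Global Averaging

All nodes start at $x^0$ and iterate
$$x_i^{k+1}=\sum_j (W_k)_{ij}\big(x_j^k-\gamma\nabla f_j(x_j^k)-\gamma\xi_j^k\big),\tag{3}$$
where $\xi_j^k$ is gradient noise. Let $J=\frac1n\mathbf 1\mathbf 1^\top$. Gossip-PGA takes $W_k=J$ if $H$ divides $k+1$, and $W_k=W$ otherwise. Local SGD is the case $W=I$, and Gossip SGD is the case $H=\infty$. Write $\beta=\|W-J\|_2$ and $\bar x^k=\frac1n\sum_i x_i^k$.

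### 3.1 Assumptions and analysis highlights

**Assumption 1 (Valley).** The function $\phi$ is $C^3$, and $\Gamma$ is a compact $C^3$ submanifold without boundary. On $\Gamma$ we have $\phi=0$ and $\nabla\phi=0$, and $\nabla^2\phi\succeq\mu I$ on the normal spaces for some $\mu>0$. The gradient flow of $\phi$ from $x^0$ converges to a point of $\Gamma$.

**Assumption 2 (Local costs).** $f_i=\phi+b\,g_i$ with $b\ge0$, where $\nabla g_i$ is 1-Lipschitz and $\|\nabla g_i\|\le1$.

**Assumption 3 (Gradient noise).** Given the past, $\xi_1^k,\dots,\xi_n^k$ are independent, have mean zero, and satisfy $\mathbb E\exp(\|\xi_i^k\|^2/\sigma^2)\le2$, where $0<\sigma\le1$.

**Assumption 4 (Weights).** The matrices $W_k$ are deterministic, nonnegative and doubly stochastic.

For smooth losses, the Hessian condition is equivalent to a local Polyak–Łojasiewicz inequality (Rebjock and Boumal, 2023). The terms $b\,g_i$ model mild heterogeneity, a small regularizer, or the slope of a river valley (Wen et al., 2024).

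Let $g=\frac1n\sum_i g_i$. Let $\pi$ be the nearest-point projection onto $\Gamma$, and let $\operatorname{grad}g(y)$ be the component of $\nabla g(y)$ tangent to $\Gamma$.

**Definition 1 (Residual noise).** Put $P_{k,t}=W_{k-1}\cdots W_t$, $P_{k,k}=I$ and $m=\lceil1/\gamma\rceil$. Define
$$G(h)=\sup_{k,i}\sum_{t=(k-h)_+}^{k-1}\sum_j(P_{k,t})_{ij}^2,\qquad v=\gamma^2\sigma^2G(m).\tag{4}$$

For $\gamma\le1$ we have $\gamma\sigma^2/n\le v\le2\gamma\sigma^2$. Replacing some $W_k$ by $J$ cannot increase $G$. For the lazy random walk on a $q$-dimensional torus, the standard return estimate is $\sum_j(W^t)_{ij}^2\asymp t^{-q/2}+1/n$. For $q=1$, $q=2$ and $q\ge3$, $G(h)$ is therefore of order $h/n$ plus $\sqrt h$, $\log(2h)$ and $1$, respectively.

**Definition 2 (Mixing window).** An integer $D$ is a mixing window if $\sum_j|(P_{k+D,k})_{ij}-1/n|\le\gamma$ for all $k,i$.

The positive constants $c,C,C_0,\dots$ depend only on $\phi,\Gamma,x^0$. They do not depend on the network. Fix a horizon $T$, a failure probability $\delta$, and a number $\ell\ge\log(2nT/(\gamma\sigma\delta))$. The notation $\tilde O$ hides powers of $\ell$. We assume throughout that
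$$(\gamma+b)\,\ell^4\le c,\tag{5}$$
and we call $k_0=\lceil C_0\ell/\gamma\rceil$ the burn-in time. For Gossip-PGA, every $D\ge\min\{H,\ell/(1-\beta)\}$ is a mixing window, because the rows of $W^D-J$ have $\ell_1$ norm at most $\sqrt n\,\beta^D$.

**Analysis highlights.**

- Although $\phi$ is not convex, near each minimizer there is a convex function that decreases along gradient descent. By Jensen's inequality, gossip cannot increase its average.
- We set the noise aside for $m$ iterations and let gossip smooth it before adding it back. The second-order cost is then $\tilde O(v)$ per block, instead of $\gamma^2\sigma^2$ per iteration.
- The remaining cost is real, because residual noise drives nodes toward flatter minimizers. At a locally sharpest minimizer, it drives different regions of the network in opposite directions.

### 3.2 Convergence analysis: staying in the valley

**Theorem 1.** Under Assumptions 1–4, let $D\ge k_0$ be a mixing window with $\gamma D(b+\ell v)\le c$. Put
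$$s=\gamma Db+s_0,\qquad s_0=\gamma D\ell v+\gamma\sigma\sqrt{\ell G(D)}.\tag{6}$$
With probability at least $1-\delta$, for all $2k_0\le k\le T$,
$$\max_i\|x_i^k-\bar x^k\|\le Cs,\qquad \phi(\bar x^k)\le C\Big(\underbrace{\frac{\gamma\sigma^2\ell}{n}+b^2}_{\text{Parallel SGD}}+\underbrace{s^4}_{\text{overhead}}\Big).$$
The term $b^2$ can be omitted if $g\equiv0$. (Proof in Appendix B.)

For Gossip-PGA with $b=0$, take $D=\max\{k_0,\lceil\ell D_\beta\rceil\}$. The hypothesis then holds whenever $D_\beta\le cH^\star/\ell^2$.

**Corollary 1 (Transient stage).** Let $b=0$, $\sigma=1$, $\ell=\log(2nT^2/\delta)$ and $T\ge C\ell^5$. Take $\gamma=4C_0\ell/T$ and $H=T$, so that there is a single global average. With probability at least $1-\delta$,
$$f(\bar x^T)=\tilde O\Big(\frac1{nT}+\frac{G(T)^2}{T^4}\Big).$$
The first term dominates after $\tilde O(n)$ iterations without gossip, $\tilde O(n^{1/2})$ on rings and $\tilde O(n^{1/3})$ on grids.

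This is Theorem 1 with $D=T$, for which $s=\tilde O(\sqrt{G(T)}/T)$.

### 3.3 Convergence analysis: moving along the valley

When $b>0$, the slow part of problem (1) is to minimize the possibly non-convex function $g$ over $\Gamma$.

**Theorem 2.** Under Assumptions 1–4, run Gossip-PGA with $H\ge k_0$ for $T=MH$ iterations. Suppose that $\tau:=\gamma bH\le c$ and $\ell v\le b\tau^3$. With probability at least $1-\delta$, each global average $\bar x^{rH}$ with $1\le r\le M$ is within $C\tau$ of $\Gamma$, and
$$\frac1M\sum_{r=1}^M\big\|\operatorname{grad}g(\pi(\bar x^{rH}))\big\|^2\le C\Big(\frac1{\tau M}+\tau^2\Big).$$
(Proof in Appendix B.)

Accuracy $O(\varepsilon)$ thus takes $M=\lceil\varepsilon^{-3}\rceil$ global averages, independently of $b$, and $O(1/(\varepsilon^2\gamma b))$ iterations. For fixed $\varepsilon$, the largest $\gamma$ with $\ell v\le b\varepsilon^3$ gives the last column of Table 1.

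### 3.4 Lower bounds

In this subsection $n\ge2$, and $W$ is symmetric and invariant under a transitive group of permutations. This includes rings, tori, hypercubes and $W=I$. We compute $v$ for pure gossip, which agrees with (4) when $H>m$.

**Theorem 3 (The period is optimal).** Let $b=0$, $x^0=(0,1,0)$ and
$$\phi(u,z,w)=\tfrac14(u^2+z^2-1)^2+\tfrac12(1+e^{-u^2})w^2.\tag{7}$$
Let $\ell=\log(2n/(\gamma\sigma))$ satisfy (5), and suppose that $D_\beta\ge C\ell H^\star$. There are iid additive Gaussian noises satisfying Assumption 3, and an iteration $k\in[cH^\star,C\ell H^\star]$, such that
$$\Pr\big[\phi(\bar x^k)\ge c\,\ell^{-5}\big]\ge1/20 .$$
With the same probability, this occurs while the local loss, averaged over the nodes and the preceding $\Theta(H^\star)$ iterations, is $O(\ell v)$. (Proof in Appendix C.)

**Theorem 4 (The iteration count is optimal).** There are fixed $\phi$, $x^0$ and $g_1=\dots=g_n$ on $\mathbb R^2$, with iid Gaussian noise, that satisfy Assumptions 1–3 and have the following property. Suppose that either

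1. $\gamma bT\le1$, or
2. $H\ge4m$ and $v\ge C\sqrt\ell\,b$.

Then with probability at least $0.99$, $\|\operatorname{grad}g(\pi(\bar x^k))\|=1$ for all $k\le T$. (Proof in Appendix C.)

A successful run therefore has $T>1/(\gamma b)$. It must also either use at least $\lfloor1/(8b)\rfloor$ global averages or have $v=\tilde O(b)$. The latter is the step-size restriction of Theorem 2.

### 3.5 Comparison with Gossip SGD

In this subsection and the next, $\sigma=1$, and $n$ and $T$ are polynomial in $1/\gamma$.

For iid data, Theorems 1 and 3 say when global averaging is needed. Gossip alone is safe if $1/(1-\beta)\ll H^\star$, and it can fail if $1/(1-\beta)\gg H^\star$. Up to logarithms, the transition is at $n=\gamma^{-5/4}$ on rings and at $n=\gamma^{-3}$ on two-dimensional grids.

For heterogeneous slopes, Gossip SGD needs a number of iterations at least proportional to the side length of the ring or grid, whatever its step size (Appendix C.4). The count in Theorem 2 grows only polylogarithmically with $n$.

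### 3.6 Comparison with Local SGD

Take a two-dimensional grid with $n\approx\gamma^{-4}$, and let $H\approx\gamma^{-5/2}$. By Theorem 3, Local SGD and Gossip SGD can each have loss $\tilde\Omega(1)$ on (7). By Theorem 1, Gossip-PGA has loss $\tilde O(\gamma^2)$ after burn-in, for every admissible noise.

On the sloped valley, Local SGD needs either $\Omega(1/b)$ global averages or $\tilde\Omega(b^{-2})$ iterations. Gossip-PGA on a large grid needs $O(1)$ averages and $\tilde O(b^{-3/2})$ iterations.

## 4. Gossip SGD with Adaptive Global Averaging

**Intuition.** When noise acts across the valley, as in Theorem 3, $v$ is the scale of a node's excess loss. At a fixed step size, (2) then makes the period inversely proportional to that loss. Chen et al. (2021) derive a period proportional to $(\text{loss})^{-1/4}$, but their implementation uses $(\text{loss})^{-1}$. Our threshold supports the implemented exponent, with the loss measured above its minimum. This is an interpretation of their rule and does not prove that it converges.

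**Adaptive strategy.** We analyze a distance trigger in the style of Kamp et al. (2018). Gossip at every iteration, and average globally at time $k_0$. Afterwards, average whenever some node is farther than $r_0$ from the latest global average. Each node can test this condition locally.

**Theorem 5.** Under Assumptions 1–4, fix a sufficiently small $r_0>0$, and allow $c$ to depend on $r_0$. Compute $v$ from the gossip matrices alone. With probability at least $1-\delta$, up to time $T$:

- consecutive global averages are at least $c/(\gamma(b+\ell v))$ iterations apart;
- every global average satisfies $\phi\le Cr_0^4$.

(Proof in Appendix D.)

## 5. Conclusion

Near a manifold of minimizers, the admissible averaging period is determined by how much noise gossip removes in $1/\gamma$ iterations. This gives a quadratic rule without gossip and a cubic rule on grids, and both are sharp up to logarithms. The results assume a small constant step size, sub-Gaussian noise and mild heterogeneity, and their constants depend on the loss. They do not improve the worst-case rate over all smooth non-convex functions.

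## References

- Blanc, Gupta, Valiant, Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.
- Chen, Yuan, Zhang, Pan, Xu, Yin. Accelerating Gossip SGD with periodic global averaging. ICML, 2021.
- Da Prato, Debussche. Strong solutions to the stochastic quantization equations. Ann. Probab., 2003.
- Fehrman, Gess, Jentzen. Convergence rates for the stochastic gradient descent method for non-convex objective functions. JMLR, 2020.
- Gu, Lyu, Huang, Arora. Why (and when) does Local SGD generalize better than SGD? ICLR, 2023.
- Gu, Lyu, Arora, Zhang, Huang. A quadratic synchronization rule for distributed deep learning. ICLR, 2024.
- Guo, Strauss. Instability of periodic BGK equilibria. Comm. Pure Appl. Math., 1995.
- Kamp et al. Efficient decentralized deep learning by dynamic model averaging. ECML PKDD, 2018.
- Kendall. Probability, convexity, and harmonic maps with small image I. Proc. London Math. Soc., 1990.
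- Koloskova, Loizou, Boreiri, Jaggi, Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.
- Li, Wang, Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
- Lian et al. Can decentralized algorithms outperform centralized algorithms? NeurIPS, 2017.
- Rebjock, Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096, 2023.
- Stich. Local SGD converges fast and communicates little. ICLR, 2019.
- Takezawa, Koloskova, Stich. Improved convergence analysis of topology dependence in decentralized SGD. ICML, 2026.
- Vogels, Hendrikx, Jaggi. Beyond spectral gap: the role of the topology in decentralized learning. NeurIPS, 2022.
- Wen et al. Understanding warmup-stable-decay learning rates: a river valley loss landscape perspective. arXiv:2410.05192, 2024.
- Zhu, He, Chen, Song, Tao. Decentralized SGD and average-direction SAM are asymptotically equivalent. ICML, 2023.
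- Zhu, Zhang, Wang, Zhou, Wang. On the surprising effectiveness of a single global merging in decentralized learning. ICLR, 2026.

## A. Preliminary

**Notation.** Mixing matrices act on the node index. For example, $(P\psi(x^t))_i=\sum_jP_{ij}\psi(x_j^t)$. Let $\rho(x)=\operatorname{dist}(x,\Gamma)$. For $y\in\Gamma$, let $\Pi_y$ be the tangent projector, $N_y=I-\Pi_y$ and $A_y=\nabla^2\phi(y)$. Put
$$R_t=\max_i\|x_i^t-\pi(\bar x^t)\|.$$
If all nodes are within a small distance $R$ of one point of $\Gamma$, then $R_t\le3R$.

**Geometry.** On a tubular neighborhood of $\Gamma$, the map $\pi$ is $C^2$, and $\partial\pi(x)$ annihilates the normal space at $\pi(x)$. Differentiating $\nabla\phi=0$ along $\Gamma$ gives $A_y=N_yA_yN_y$. By Taylor's theorem and compactness, for $x$ near $y\in\Gamma$,
$$x-\pi(x)=N_y(x-y)+O(\|x-y\|^2),\qquad\nabla\phi(x)=A_y(x-y)+O(\|x-y\|^2).\tag{8}$$
Expanding at $y=\pi(x)$ gives
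$$\phi\asymp\|\nabla\phi\|^2\asymp\rho^2,\qquad\|\partial\pi\,\nabla\phi\|\le C\rho^2.\tag{9}$$

**Weights.** Let $t+h\le k$. For $t\le r<t+h$, row $i$ of $P_{k,r}$ is a convex combination of rows of $P_{t+h,r}$, with weights independent of $r$. By convexity,
$$\sum_{r=t}^{t+h-1}\sum_j(P_{k,r})_{ij}^2\le G(h).\tag{10}$$
For $D\ge m$ this gives $\gamma^2\sigma^2G(D)\le2\gamma Dv$. Hence $s$ is small whenever $\gamma D(b+\ell v)$ is small. We also have $b+\sqrt{\ell v}\le s$.

**Gradient noise.** Suppose that each matrix $B_{t,j}$ is determined before the noise of iteration $t$ is drawn, and that $\|B_{t,j}\|\le\alpha_{t,j}$ for deterministic $\alpha_{t,j}$. The sub-Gaussian Azuma inequality, applied in each coordinate, gives
$$\Big\|\sum_{t,j}B_{t,j}\xi_j^t\Big\|\le C\sigma\Big(\ell\sum_{t,j}\alpha_{t,j}^2\Big)^{1/2}\tag{11}$$
with failure probability at most $e^{-C'\ell}$, where $C'$ grows with $C$. We use (11) for a bounded number of sums per node, start time and end time. All these bounds hold together with probability at least $1-\delta$. Appendices B and D work on this event.

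## B. Convergence analysis

### B.1 Proof outline

**Lemma 1 (Convex Lyapunov functions).** There are constants $r_*,a_*\in(0,1]$ and $L$ with the following property. For $y\in\Gamma$ and $\|a\|\le a_*$, the function
$$\psi_a(x)=\|\pi(x)-y\|^2+\langle a,\pi(x)-y\rangle+2\phi(x)$$
is convex on the ball $B(y,r_*)$. On this ball, $\nabla\psi_a$ is $L$-Lipschitz and bounded by $L$, and
$$\langle\nabla\psi_a,\nabla\phi\rangle\ge\|\nabla\phi\|^2,\qquad\psi_0(x)\asymp\|x-y\|^2.$$

In the next two lemmas, $D\ge k_0$ is any integer with $\gamma D(b+\ell v)\le c$. It need not be a mixing window.

**Lemma 2 (Consensus without mixing).** Suppose $R=R_{t_0}\le c$, and let $y=\pi(\bar x^{t_0})$. Put
$$d_i^{k,t_0}=\gamma b\sum_{t=t_0}^{k-1}\sum_j(P_{k,t})_{ij}\operatorname{grad}g_j(y).$$
For all $i$ and all $t_0\le k\le\min\{t_0+D,T\}$:

- (a) $\|x_i^k-y\|\le C(R+s)$;
- (b) $\rho(x_i^k)\le(1-\gamma\mu)^{k-t_0}R+C(R^2+s)$;
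- (c) $\pi(x_i^k)=(P_{k,t_0}\pi(x^{t_0}))_i-d_i^{k,t_0}+O(R^2+s^2+s_0)$.

**Lemma 3 (Burn-in).** $R_{k_0}\le Cs$.

Lemma 3 brings the nodes into the valley. Lemma 2 keeps them together until the next mixing window is complete.

### B.2 Proof of Lemma 1

We have $\nabla^2\psi_0(y)=2\Pi_y+2A_y\succeq2\min\{1,\mu\}I$. The Hessian of $\psi_a$ is continuous in $(x,y,a)$. Compactness therefore gives convexity and the derivative bounds for small $r_*,a_*$. By (9),
$$\langle\nabla\psi_a,\nabla\phi\rangle=2\|\nabla\phi\|^2+\langle2(\pi(x)-y)+a,\ \partial\pi\,\nabla\phi\rangle\ge\big(2-C(r_*+a_*)\big)\|\nabla\phi\|^2 .$$
Finally, $\psi_0\asymp\|\pi(x)-y\|^2+\rho(x)^2\asymp\|x-y\|^2$. ∎

### B.3 Proof of Lemma 2

Let $\psi=\psi_a$, where $a$ is zero or $\pm a_*$ times a coordinate vector. Suppose that all iterates at times $t_0,\dots,k-1$ are within $\Lambda\le r_*/2$ of $y$. Split $[t_0,k]$ into at most $2\gamma D$ blocks of length at most $m$.

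**Step 1: remove the noise within a block.** On a block $[t_1,t_2]$, put
$$\eta^t=-\gamma\sum_{r=t_1}^{t-1}P_{t,r}\xi^r,\qquad\hat x^t=x^t-\eta^t.$$
By (11), $\|\eta_i^t\|\le Z:=C\sqrt{\ell v}$. Moreover,
$$\hat x_i^{t+1}=\sum_j(W_t)_{ij}\big(\hat x_j^t-\gamma\nabla f_j(x_j^t)\big).$$
Since $\gamma$ and $Z$ are small, all points used below lie in $B(y,r_*)$. Lemma 1 and the identity $\nabla\psi(y)=\Pi_ya$ give
$$\langle\nabla\psi(\hat x_j^t),\nabla\phi(x_j^t)\rangle\ge\|\nabla\phi(x_j^t)\|^2-LZ\|\nabla\phi(x_j^t)\|,$$
$$\langle\nabla\psi(\hat x_j^t),\nabla g_j(x_j^t)\rangle=\langle a,\operatorname{grad}g_j(y)\rangle+O(\Lambda+Z).$$
Put $\kappa=Z^2+b^2+b\Lambda$. By smoothness of $\psi$ and Young's inequality,
$$\psi\big(\hat x_j^t-\gamma\nabla f_j(x_j^t)\big)\le\psi(\hat x_j^t)-\tfrac\gamma2\|\nabla\phi(x_j^t)\|^2-\gamma b\langle a,\operatorname{grad}g_j(y)\rangle+C\gamma\kappa .$$
Apply Jensen's inequality at each mixing step, and use $\gamma m\le2$. This gives
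$$\psi(\hat x_i^{t_2})\le(P_{t_2,t_1}\psi(x^{t_1}))_i-\tfrac12E_i-\langle a,d_i^{t_2,t_1}\rangle+C\kappa,\tag{12}$$
where $E_i=\gamma\sum_{t=t_1}^{t_2-1}\sum_j(P_{t_2,t})_{ij}\|\nabla\phi(x_j^t)\|^2$.

**Step 2: restore the noise.** The point $o_i=(P_{t_2,t_1}x^{t_1})_i$ is known at the start of the block. By Cauchy–Schwarz, $\|\hat x_i^{t_2}-o_i\|\le\sqrt{2E_i}+2b$. Therefore
$$\psi(x_i^{t_2})\le\psi(\hat x_i^{t_2})+\langle\nabla\psi(o_i),\eta_i^{t_2}\rangle+LZ(\sqrt{2E_i}+2b)+\tfrac L2Z^2.$$
The last two terms are at most $\frac12E_i+C\kappa$. Combining with (12),
$$\psi(x_i^{t_2})\le(P_{t_2,t_1}\psi(x^{t_1}))_i-\langle a,d_i^{t_2,t_1}\rangle+\langle\nabla\psi(o_i),\eta_i^{t_2}\rangle+C\kappa.\tag{13}$$

**Step 3: chain the blocks.** The weights are nonnegative, so (13) can be iterated. In the resulting bound for node $i$, a noise vector $\xi_l^t$ from the block $[t_1,t_2]$ has coefficient
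$$-\gamma\sum_j(P_{k,t_2})_{ij}(P_{t_2,t})_{jl}\nabla\psi(o_j).$$
This coefficient is known at time $t_1$ and has norm at most $\gamma L(P_{k,t})_{il}$. To define it on the whole probability space, replace $\nabla\psi(o_j)$ by zero when $y$ is undefined or $o_j\notin B(y,r_*)$. By (11), the total noise term is at most $C\gamma\sigma\sqrt{\ell G(D)}$. Thus
$$\psi_a(x_i^k)\le(P_{k,t_0}\psi_a(x^{t_0}))_i-\langle a,d_i^{k,t_0}\rangle+C\big(s_0+s(b+\Lambda)\big).\tag{14}$$

Take $a=0$ and $\Lambda=r_*/2$. Then
$$\|x_i^k-y\|^2\le C(R^2+s)\le r_*^2/4.\tag{15}$$
By induction on $k$, (15) holds throughout the window.

Now use the other values of $a$ in (14), together with $\psi_0(x_i^k)\ge0$ and $\psi_0(x_j^{t_0})\le CR^2$. We obtain
$$\big\|\pi(x_i^k)-(P_{k,t_0}\pi(x^{t_0}))_i+d_i^{k,t_0}\big\|\le C\big(R^2+s_0+s(b+\Lambda)\big).\tag{16}$$
Since $\|d_i^{k,t_0}\|\le s$, it follows that $\|\pi(x_i^k)-y\|\le C(R+s)$.

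**Step 4: the normal component.** Let $\nu_i^t=N_y(x_i^t-y)$. By (8),
$$\nu^{t+1}=W_t\big[(I-\gamma A_y)\nu^t+O(\gamma(\Lambda^2+b))-\gamma N_y\xi^t\big].$$
On the normal space, $I-\gamma A_y$ has norm at most $1-\gamma\mu$. Applying (10) to consecutive blocks gives
$$\gamma^2\sigma^2\sum_{t<k}(1-\gamma\mu)^{2(k-1-t)}\sum_j(P_{k,t})_{ij}^2\le Cv.$$
Hence, on an interval of any length during which the iterates are within $\Lambda$ of $y$,
$$\|\nu_i^k\|\le(1-\gamma\mu)^{k-t_0}R+C\big(\Lambda^2+b+\sqrt{\ell v}\big).\tag{17}$$

By (15) we may take $\Lambda^2=C(R^2+s)$, and then (8) gives (b). Together with the bound on $\pi(x_i^k)-y$, this gives (a). Finally, (16) with $\Lambda=C(R+s)$ gives (c). ∎

### B.4 Proof of Lemma 3

Let $\chi^k$ be noiseless gradient descent on $\phi$ from $x^0$. For small $\gamma$, it tracks the gradient flow into a fixed small neighborhood of $\Gamma$ within $O(1/\gamma)$ steps. There, by (9), $\phi$ contracts by a factor $1-c\gamma$ per step. So $\chi^k$ is bounded and $\rho(\chi^k)\le Ce^{-c\gamma k}$. Choose $C_0\ge1$ such that
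$$\rho(\chi^{k_0})+(1-\gamma\mu)^{k_0}\le e^{-2\ell}\le\gamma\sigma^2/n.\tag{18}$$

The Hessian of $\phi$ is locally Lipschitz, and it is positive semidefinite on $\Gamma$. Therefore $\|I-\gamma\nabla^2\phi(\chi^k)\|\le1+C\gamma e^{-c\gamma k}$. All products of consecutive such matrices have norm at most $C$.

Let $\Delta_k=\max_{t\le k}\max_i\|x_i^t-\chi^t\|$. Linearize (3) about $\chi^t$ and apply (11). For $k\le k_0$, as long as $\Delta_{k-1}\le1$,
$$\Delta_k\le C(\gamma k_0\Delta_{k-1}^2+s_1),\qquad s_1=\gamma k_0b+\gamma\sigma\sqrt{\ell G(k_0)}\le s.$$
By (5), $\gamma k_0s_1\le C\ell^2(b+\sqrt\gamma)$ is small. Induction gives $\Delta_{k_0}\le Cs_1$, and (18) completes the proof. ∎

### B.5 Proof of Theorem 1

Apply Lemma 2 on a full mixing window starting at time $t$. By (c) and Definition 2, the projections of any two nodes at time $t+D$ differ by at most $C(\gamma R_t+R_t^2+s)$. By (b) and (18), their distances to $\Gamma$ obey the same bound. Hence
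$$R_{t+D}\le C(\gamma R_t+R_t^2+s).$$
Since $\gamma$ and $s$ are small, Lemma 3 and induction give $R_{k_0+jD}\le Cs$ for every $j$ with $k_0+jD\le T$. Part (a) then gives
$$R_t\le Cs\qquad(k_0\le t\le T),\tag{19}$$
which proves the consensus bound.

For $k\ge2k_0$, let $y=\pi(\bar x^{k-k_0})$. By (a), all iterates in $[k-k_0,k]$ are within $Cs$ of $y$. Put $\bar\nu^t=N_y(\bar x^t-y)$. Averaging (3), and using (8) and $bs\le s^2$, gives
$$\bar\nu^{t+1}=(I-\gamma A_y)\bar\nu^t-\gamma bN_y\nabla g(y)+O(\gamma s^2)-\frac\gamma n\sum_jN_y\xi_j^t .$$
By (8), (11) and (18),
$$\rho(\bar x^k)\le C\big(b\|\nabla g(y)\|+s^2+\sigma\sqrt{\gamma\ell/n}\big).$$
The loss bound follows from (9). ∎

### B.6 Proof of Theorem 2

Take $D=H$. Then $\gamma H\ell v\le\tau^4$, so $s_0\le C\tau^2$ and $s\le C\tau$. The distance bound follows from (19).

Let $y_r=\pi(\bar x^{rH})$ and $\mathbf g_r=\operatorname{grad}g(y_r)$. The nodes agree at time $rH$, and $P_{(r+1)H,t}=J$ for $t<(r+1)H$. For $1\le r<M$, Lemma 2(c) therefore reads
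$$y_{r+1}=y_r-\tau\mathbf g_r+O(\tau^2).$$
By (8), the normal component of $y_{r+1}-y_r$ is $O(\|y_{r+1}-y_r\|^2)$. Smoothness of $g$ gives
$$g(y_{r+1})\le g(y_r)+\langle\mathbf g_r,y_{r+1}-y_r\rangle+C\|y_{r+1}-y_r\|^2\le g(y_r)-\tfrac\tau2\|\mathbf g_r\|^2+C\tau^3.$$
Sum over $r<M$. The oscillation of $g$ on $\Gamma$ is at most $\operatorname{diam}\Gamma$, and $\|\mathbf g_M\|\le1$. The claim follows. ∎

## C. Lower bounds

In this appendix, scalar operations and inequalities on vectors in $\mathbb R^n$ are entrywise.

### C.1 The effect of residual noise

By transitivity, $p_h=\sum_j(W^h)_{ij}^2=\frac1n\operatorname{tr}W^{2h}$ does not depend on $i$. It is nonincreasing in $h$ and at least $1/n$. Let $\omega_i^t$ be independent standard Gaussians, and define
$$\tilde w^0=0,\qquad\tilde w^{t+1}=W_t\big[(1-2\gamma)\tilde w^t+\tfrac{\gamma\sigma}2\omega^t\big].$$
The variance $v_t$ of $\tilde w_i^t$ does not depend on $i$, and
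$$v_t\le\bar v:=\frac{\gamma^2\sigma^2}4\sum_{h\ge1}(1-2\gamma)^{2(h-1)}p_h\asymp v .$$
If the last $m$ steps were gossip steps, then $v_t\ge c_1v$. If all steps so far were gossip steps, then $\bar v-v_t\le(1-2\gamma)^{2t}\bar v$.

Define $Q^\pm_{k,t}=\prod_{r=t}^{k-1}W_r\operatorname{diag}(1\pm\gamma(\tilde w^r)^2)$, with later factors on the left.

**Lemma 4.** Fix a constant $C_1$, and suppose $\log(nT)\le C_1\ell$. With probability at least $0.99$, both of the following hold.

- $|\tilde w^t|\le Z:=C\sqrt{\ell v}$ for all $t\le T$.
- Whenever $t\le k\le T$ and $k-t\le C_1\ell/(\gamma v)$, each entry of $Q_{k,t}^\pm$ is within a factor $e^{1/20}$ of the corresponding entry of $\exp\big(\pm\gamma\sum_{r=t}^{k-1}v_r\big)P_{k,t}$.

*Proof.* The first claim is a Gaussian union bound. For the second, expand the matrix product:
$$(Q^\pm_{k,t})_{ij}=(P_{k,t})_{ij}\ \mathbb E_{\rm path}\prod_{r=t}^{k-1}\big(1\pm\gamma(\tilde w^r_{j_r})^2\big).$$
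Here $\mathbb E_{\rm path}$ averages over paths $(j_r)$ from $j$ to $i$ with deterministic weights.

Fix a path, and let $S=\gamma\sum_r(\tilde w_{j_r}^r)^2$. The covariance of the Gaussians at times $r$ and $r'$ is at most $\bar v(1-2\gamma)^{|r-r'|}$ in absolute value. Their covariance matrix therefore has norm at most $\bar v/\gamma$. So $S$ is a weighted sum of independent $\chi_1^2$ variables, with weights in $[0,\bar v]$ and total weight $\mathbb ES=\gamma\sum_rv_r\le C\ell$.

For $|p|=C'\ell$, the $\chi^2$ moment bound and (5) give
$$\mathbb Ee^{p(S-\mathbb ES)}\le e^{Cp^2v\ell}\le2.$$
Let $X=\mathbb E_{\rm path}e^{\pm(S-\mathbb ES)}$. By Jensen's inequality, $\mathbb EX^p\le2$ for both signs of $p$. For large $C'$, Markov's inequality and a union bound give $|\log X|\le1/40$ for all $i,j,t,k$. Replacing $e^{\pm S}$ by the product changes the logarithm by at most $(k-t)\gamma^2Z^4\le1/40$. ∎

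### C.2 Proof of Theorem 3

The loss (7) satisfies Assumption 1, with $\Gamma$ the unit circle in the plane $w=0$. Put
$$\lambda=\gamma\bar v,\qquad K=\lceil\lambda^{-1}\log(n/\lambda^2)\rceil\le C\ell H^\star .$$
Choose the constant in the hypothesis so that $D_\beta\ge8K$. Then the first $K$ steps are gossip steps, and
$$np_h\ge1+\beta^{2h}\ge7/4\qquad(h\le K).\tag{20}$$

**Step 1: choice of noise.** Let $a_t^2=\sum_{h=1}^te^{2\lambda h}p_h$, and let $k$ maximize $e^{-\lambda t/2}a_t$ over $1\le t\le K$. Since $a_K\ge e^{\lambda K}/\sqrt n$, we have $e^{-\lambda k/2}a_k\ge1/\lambda$. Since also $a_k\le\sqrt k\,e^{\lambda k}$, this forces $k>1/\lambda$.

Set $\theta=c_2\ell^{-5/4}$, with $c_2$ small, and $\epsilon=\theta/(\gamma a_k)$. Then
$$\gamma\epsilon a_t\le\theta e^{-\lambda(k-t)/2}\quad(t\le k),\qquad\gamma\epsilon\le\lambda\theta e^{-\lambda k/2}.\tag{21}$$
Take $\xi_i^t=-(\epsilon\zeta_i^t,\,0,\,\sigma\omega_i^t/2)$, where the $\zeta_i^t$ are further independent standard Gaussians. By (21), $\epsilon\le\sigma/2$, so Assumption 3 holds.

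With $q=u^2+z^2-1$, one iteration is
$$\begin{aligned}
u^+&=W\big[(1-\gamma q+\gamma w^2e^{-u^2})u+\gamma\epsilon\zeta\big],\\
z^+&=W\big[(1-\gamma q)z\big],\\
w^+&=W\big[(1-\gamma(1+e^{-u^2}))w+\tfrac{\gamma\sigma}2\omega\big].
\end{aligned}$$

**Step 2: linear instability.** Condition on a value of $\omega$ in the event of Lemma 4, with $T=K$. Since $\gamma\sum_{t\le K}(\bar v-v_t)\le\bar v$, the entries of $Q^+_{t,r+1}W$ are within a factor $e^{1/10}$ of those of $e^{\lambda(t-r)}W^{t-r}$. The vector
$$\tilde u^t=\gamma\epsilon\sum_{r<t}Q^+_{t,r+1}W\zeta^r$$
is a centered Gaussian. Each of its entries has variance within a factor $e^{1/5}$ of $(\gamma\epsilon a_t)^2$. By (20), the average of the entries of $\tilde u^k$ has variance at most $\frac47e^{1/5}\theta^2$.

Let $V(u)=\frac1n\sum_i(u_i-\bar u)^2$. It follows that
$$\mathbb EV(\tilde u^k)\ge\big(e^{-1/5}-\tfrac47e^{1/5}\big)\theta^2\ge\theta^2/10.$$
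A nonnegative Gaussian quadratic form satisfies $\mathbb EV^2\le3(\mathbb EV)^2$. By the Paley–Zygmund inequality, $V(\tilde u^k)\ge\theta^2/20$ with probability at least $1/12$.

Put $U_t=C_2\sqrt\ell\,\theta e^{-\lambda(k-t)/2}$. By (21), for large $C_2$, with probability at least $0.99$,
$$|\tilde u^t|\le U_t/2,\qquad\gamma\epsilon|\zeta^t|\le\lambda U_t\qquad(t\le k).$$
All these events hold together with probability at least $0.99(1/12-0.01)>1/20$. We work on their intersection.

**Step 3: the other coordinates.** Fix $t\le k$, and suppose that $|u^r|\le U_r$ for all $r<t$. Note that $U_r$ is increasing and $U_k\le1/2$.

The map $z\mapsto(1-\gamma(u^2+z^2-1))z$ is increasing on $[0,1]$. It does not increase the value $z=1$. When $|u|\le U_r$, it does not decrease the value $z=\sqrt{1-U_r^2}$. By induction,
$$\sqrt{1-U_r^2}\le z^r\le1\quad(r\le t),\qquad|q^r|\le U_r^2\quad(r<t).\tag{22}$$

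Next, $\|w^{r+1}-\tilde w^{r+1}\|_\infty\le(1-\gamma)\|w^r-\tilde w^r\|_\infty+\gamma U_r^2Z$. For $r<t$ this gives
$$|w^r-\tilde w^r|\le U_r^2Z,\qquad\big|(w^r)^2e^{-(u^r)^2}-(\tilde w^r)^2\big|\le7U_r^2Z^2.\tag{23}$$

Before mixing, the pair $(u,z)$ moves to $(1-\gamma q)(u,z)+(\iota,0)$, where $|\iota|\le C\gamma Z^2U_r$. Its squared norm minus one is
$$q\big[1-\gamma(1+q)(2-\gamma q)\big]+2(1-\gamma q)u\iota+\iota^2\le(1-\gamma)q_++C\gamma Z^2U_r^2 .$$
Mixing cannot increase the largest norm. Hence
$$q^r\le CZ^2U_r^2\qquad(r\le t).\tag{24}$$

For $t_1<t_2\le t$, the recursion for $z$ and (22) give
$$\gamma\sum_{r=t_1}^{t_2-1}W^{t_2-r}(q^rz^r)=W^{t_2-t_1}z^{t_1}-z^{t_2}\ge-U_{t_2}^2 .$$
Since $1/2\le z\le1$, we have $|q|\le4q_+-2qz$. If $t_2-t_1\le\lceil1/\lambda\rceil$, then (24) yields
$$\gamma\sum_{r=t_1}^{t_2-1}W^{t_2-r}|q^r|\le C\ell\,U_{t_2}^2.\tag{25}$$

**Step 4: closing the induction.** By variation of constants,
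$$u^t-\tilde u^t=\gamma\sum_{r<t}Q^+_{t,r+1}W\Big[\big((w^r)^2e^{-(u^r)^2}-(\tilde w^r)^2-q^r\big)u^r\Big].$$
Split the sum into intervals of length $\lceil1/\lambda\rceil$, counting backward from $t$. By (23) and (25), the interval ending at $t_2$ contributes at most
$$C\ell\,e^{\lambda(t-t_2)}U_{t_2}^3=C\ell\,e^{-\lambda(t-t_2)/2}U_t^3 .$$
These bounds form a geometric series, so $|u^t-\tilde u^t|\le C\ell U_t^3$. For small $c_2$ this is at most $U_t/2$, which closes the induction. At $t=k$ it is at most $C\ell^{5/2}\theta^3\le\theta/10$.

**Step 5: the averaged model.** We now have $\sqrt{V(u^k)}\ge\theta/\sqrt{20}-\theta/10\ge\theta/10$. By (24), at time $k$,
$$\bar u^2+\bar z^2-1\le\frac1n\sum_iq_i-V(u)\le C\ell^2v\theta^2-\frac{\theta^2}{100}\le-\frac{\theta^2}{200}.$$
Therefore $\phi(\bar x^k)\ge c\,\theta^4\ge c'\ell^{-5}$.

Before time $k$, each local loss is at most $|q|+4Z^2$. By (25), its average over the nodes and the last $\lceil1/\lambda\rceil$ iterations is $O(\ell v)$. ∎

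### C.3 Proof of Theorem 4

Use coordinates $(u,w)$. Let $\Gamma$ be a large smooth closed curve that contains $[-3,3]\times\{0\}$ and has a tubular neighborhood of radius 3. Put $\phi=\frac12(2+u^2)\rho^2$ within distance 2 of $\Gamma$, and extend it smoothly. Take $x^0=0$, $g_i=-u$ and $\xi_i^t=-(0,\sigma\omega_i^t/2)$.

On the box $[-1,1]^2$ we have $\|\operatorname{grad}g(\pi(x))\|=1$, and one iteration is
$$u^+=W_t\big[(1-\gamma w^2)u+\gamma b\big],\qquad w^+=W_t\big[(1-\gamma(2+u^2))w+\tfrac{\gamma\sigma}2\omega\big].$$
It suffices to show that all nodes stay in this box on the event of Lemma 4. As in (23), while $|u|\le U\le1$ we have $|w-\tilde w|\le U^2Z$, and hence $|w|\le2Z\le1$. During this time $0\le u^t\le\gamma bt$. This settles the first case.

In the second case, let $U=c_3/\sqrt\ell$ and $h=\lceil4/(c_1\gamma v)\rceil\ge4m$. Since $H\ge4m$, at least half of any $h$ consecutive times $t$ satisfy $t\bmod H\ge m$. Over such an interval, $\gamma\sum_tv_t\ge2$. While $|u|\le U$,
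$$0\le1-\gamma w^2\le(1-\gamma\tilde w^2)\,e^{4\gamma U^2Z^2}.$$
For small $c_3$ we have $4\gamma hU^2Z^2\le1$. By Lemma 4, the $h$-step propagator of $u$ then has row sums at most $e^{1/20-2+1}<1/2$. Hence
$$\|u^t\|_\infty\le\tfrac12\|u^{t-h}\|_\infty+\gamma bh\qquad(t\ge h).$$
By induction, $\|u^t\|_\infty\le2\gamma bh\le Cb/v\le U$ for all $t\le T$. ∎

### C.4 Gossip SGD with heterogeneous slopes

Use $\phi$ and $x^0$ from C.3, without noise. Split a ring or grid of side length $N$, divisible by 8, into two equal slabs. On the box, let $g_i=\frac14(u-\frac12)^2$ in the first slab and $g_i=0$ in the second.

For every step size satisfying (5), all $u_i$ remain in $[0,\frac12]$. A node at distance greater than $T$ from the first slab does not move by time $T$. If $T\le N/8$, at least a quarter of the nodes are of this kind. Then $\bar u\le3/8$, and so $\|\operatorname{grad}g(\pi(\bar x^k))\|\ge1/32$ for all $k\le T$.

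## D. Proof of Theorem 5

Form the noise sums of Appendix B using the gossip matrices alone, for every start time and end time. Their coefficients are still known before the corresponding noise is drawn, so (11) applies. Between triggers, these sums describe the actual run. Hence Lemmas 2 and 3 and inequality (17) hold up to and including the iterate that causes the next global average.

Choose $D=\lfloor c'/(\gamma(b+\ell v))\rfloor$, with $c'$ so small that $s\le r_0^2$. Condition (5), with its constant depending on $r_0$, ensures that $D\ge k_0$. We prove by induction that every global average is within $C_3r_0^2$ of $\Gamma$, where $C_3$ does not depend on $r_0$. Lemma 3 gives the base case.

Suppose the claim holds at an averaging time $t_0$, and let $y=\pi(\bar x^{t_0})$. By Lemma 2(a), for the next $D$ iterations every node is within $C(C_3+1)r_0^2$ of $\bar x^{t_0}$. For small $r_0$ this is less than $r_0$, so no trigger occurs.

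Before the next trigger time $k$, every node is within $2r_0$ of $y$. One further step adds at most $C\gamma+C\sqrt{\ell v}\le r_0$. Apply (17) with $\Lambda=3r_0$, average over the nodes, and use (8) and (18). This gives
$$\rho(\bar x^k)\le\gamma C_3r_0^2+Cr_0^2\le C_3r_0^2$$
when $C_3\ge2C$. The induction is complete, and the loss bound follows from (9). ∎
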